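# On Convergence Thresholds for a Co-evolving Opinion-Leadership Model in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the opinion-leadership model of Alutto, Zino, Johansson and Fontan, agents gain leadership at rate $\alpha$ through strong opinions and lose it at rate $\beta$ through disagreement. We study its convergence on arbitrary networks, for initial opinions whose magnitudes range from $m>0$ to $M$. If these opinions have a common sign, we prove that $\alpha/\beta\ge(1-m/M)^2$ gives exponential convergence to a unique equilibrium from every initial leadership. In particular, $\alpha\ge\beta$ suffices however weak some opinions are. As a condition for global stability on all networks and time scales, this is optimal up to an absolute constant. For arbitrary signs, we prove convergence to a sign-preserving equilibrium when $\alpha/\beta\ge27M(M+m)^2/(4m^3)$ and the initial leadership exceeds an explicit level. Both of these thresholds are exact in the worst case.

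## 1. Introduction

An informal leader needs both conviction and the acceptance of the group. Since both depend on opinions, which leaders in turn influence, it is not clear that a discussion ever settles.

In the Friedkin–Johnsen model (Friedkin and Johnsen, 1990) and its continuous-time counterpart (Taylor, 1968), stubbornness is constant and convergence is a linear problem. Reynolds and Tudisco (2023) treat a nonlinear stubbornness term on undirected networks through a gradient structure. Alutto et al. (2026a) turn stubbornness into a state variable representing leadership. Let $\underline x$ and $\bar x$ be the extreme initial opinions, and let $m$ and $M$ be the smallest and largest initial magnitudes. Their main convergence result, Theorem 3(ii), states that if $m>0$ and

$$\rho:=\frac\alpha\beta>\frac{3(\bar x-\underline x)^2}{\varepsilon^2}\Big(\frac{2M}{\varepsilon}+1\Big),\tag{1}$$

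then the state converges to a unique equilibrium with $\min_i|x_i^*|\ge\varepsilon$. A later paper (Alutto et al., 2026b) replaces the leadership equation by a replicator equation and identifies leaders and followers in that different model.

Two difficulties remain. The bound (1) grows like $\varepsilon^{-3}$, so one weak opinion makes it very restrictive. Moreover, its proof concerns a fixed-point iteration rather than the differential equation, and for opinions of both signs the statement needs a further hypothesis (Remark 3).

We make three contributions. First, for initial opinions of a common sign, we replace (1) by

$$\rho\ge(1-m/M)^2\tag{2}$$

and prove global stability with exponential convergence (Theorem 7). Second, for nonzero initial opinions of arbitrary signs, we prove convergence when

$$\rho\ge\rho^*:=\frac{27M(M+m)^2}{4m^3}\tag{3}$$

and the initial leadership exceeds an explicit level (Theorem 9). For convergence with preserved signs, neither threshold can be lowered in the worst case. Third, we show that the common-sign equilibrium can be unstable when $m<M$ and $\rho\le(1-m/M)^2/3000$ (Proposition 12).

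Section 2 recalls the model and Section 3 examines a two-node example. Section 4 proves the convergence theorems, Section 5 studies the role of the time scale, and Section 6 lists open questions.

## 2. Model Description

### 2.1 Notation

Vector inequalities are entry-wise, and $\mathbf 1$ is the all-ones vector. The network is any nonnegative row-stochastic $n\times n$ matrix $W$; neither symmetry nor connectivity is assumed. Agent $i$ has opinion $x_i$ and leadership $y_i\in[0,1]$, and observes $z_i=\sum_jW_{ij}x_j$.

### 2.2 Dynamics

For $\alpha,\beta>0$ and $\rho=\alpha/\beta$, the model is

$$\begin{cases}\dot x_i=-x_i+(1-y_i)z_i+y_iu_i,\\ \dot y_i=\beta\big[\rho(1-y_i)x_i^2-y_i(x_i-z_i)^2\big].\end{cases}\tag{4}$$

Alutto et al. (2026a) take $u=x(0)$. We regard $u$ as a fixed vector of *anchors*, set

$$\underline x=\min_iu_i,\quad\bar x=\max_iu_i,\quad m=\min_i|u_i|,\quad M=\max_i|u_i|,$$

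and study (4) on $\Omega=[\underline x,\bar x]^n\times[0,1]^n$, which contains their initial conditions. Throughout, $m>0$, and equilibria are understood to lie in $\Omega$. The system is unchanged by $(x,u)\mapsto(-x,-u)$.

**Lemma 1.** *The set $\Omega$ is positively invariant for the flow $\Phi_t$ of (4). Let $\mathcal K\subseteq\Omega$ be nonempty, compact and positively invariant, and let $\mathcal A(\mathcal K)=\bigcap_{t\ge0}\Phi_t(\mathcal K)$.*

*(i) The set $\mathcal A(\mathcal K)$ is nonempty and compact, and solutions starting in it stay in it for all $t\in\mathbb R$. Hence a $C^1$ function has zero time derivative wherever it attains its maximum or minimum over $\mathcal A(\mathcal K)$.*

*(ii) If $\mathcal A(\mathcal K)$ is a single point, this point is a globally asymptotically stable equilibrium on $\mathcal K$.*

**Proof.** The vector field does not point outward on any face of $\Omega$, which gives invariance. The rest is standard (Hale, 1988). The sets $\Phi_t(\mathcal K)$ are compact and nested, so their intersection is nonempty, is mapped onto itself by each $\Phi_t$, and attracts $\mathcal K$ uniformly. Uniform attraction and continuous dependence on initial data give stability in (ii). ∎

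As observed by Alutto et al. (2026a), every equilibrium satisfies

$$(x_i-z_i)^3=\rho x_i^2(u_i-x_i),\qquad y_i=\frac{\rho x_i^2}{\rho x_i^2+(x_i-z_i)^2}\ \text{ if }x_i\ne0.\tag{5}$$

## 3. An Illustrative Example

Consider two agents with $x(0)=u=(m,-M)$, and let both rows of $W$ equal $(0,1)$. Then $x_2\equiv-M$. Define

$$\eta(\xi)=\frac{\xi+M}{m+M},\qquad f(\xi)=\frac{(\xi+M)^3}{\xi^2(m-\xi)}.$$

On $(0,m)$, the derivative $f'$ has the sign of $(m+3M)\xi-2Mm$. Thus $f$ is minimized there at

$$\xi_0=\frac{2Mm}{3M+m},\qquad\text{with}\qquad f(\xi_0)=\rho^*,\quad\eta(\xi_0)=\frac{3M}{3M+m}.$$

For $\rho\ge\rho^*$, let $\xi_-\le\xi_0\le\xi_+$ be the roots of $f=\rho$ in $(0,m)$. We keep this notation for general networks.

**Proposition 2.** *In this example, the solution does not converge to a point with $x_1\ge0$ in either of the following cases:*

*(i) $\rho<\rho^*$;*

*(ii) $\rho\ge\rho^*$ and $y_1(0)<\eta(\xi_-)$ are fixed, and $\beta$ is sufficiently small.*

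**Proof.** We have $\dot x_1=(m+M)(y_1-\eta(x_1))$. By (5), a limit with $x_1\ge0$ must have $0<x_1<m$, $f(x_1)=\rho$ and $y_1=\eta(x_1)$. This proves (i).

For (ii), choose $\xi\in(0,\xi_-)$ with $y_1(0)<\eta(\xi)$. It suffices to show that $y_1$ never reaches $\eta(\xi)$. We have $|\dot y_1|\le C\beta$, with $C$ independent of $\beta$. The variable $g=\eta(x_1)-y_1$ obeys $\dot g=-g-\dot y_1$, so $|g(t)|\le e^{-t}+C\beta$.

A first hitting time would be at least $(\eta(\xi)-y_1(0))/(C\beta)$. For small $\beta$, the opinion $x_1$ would then be arbitrarily close to $\xi$. Since $f(\xi)>\rho$, this gives $\dot y_1<0$, which is impossible at a first hitting time. ∎

**Remark 3.** For $m=M=1$ and $\varepsilon=1/2$, condition (1) reads $\rho>240$. By (5), a limit with $x_1<0$ has $|x_1|\le\rho^{-1/2}<\varepsilon$. So for $y_1(0)=0$ and small $\beta$, the conclusion of Theorem 3(ii) of Alutto et al. (2026a) fails. For mixed signs, some restriction on the initial leadership or on its speed is necessary.

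## 4. Equilibria and Stability Analysis

### 4.1 Opinions of a common sign

By symmetry, we assume $u>0$ in this subsection. Put $\delta=\min\{1,\sqrt\rho\}$, so that (2) gives $1-m/M\le\delta$.

**Proposition 4.** *For $u>0$ and every $\rho>0$, system (4) has exactly one equilibrium $(x^*,y^*)$. Under (2), the numbers $\mu_i=1-z_i^*/x_i^*$ satisfy $\mu_i\le\delta$, and $\max\{\mu_i^2,|\mu_i|^3\}<\rho$ whenever $\mu_i\le0$. In particular, (2) implies $y_i^*\ge1/2$.*

**Proof.** A compact convex positively invariant set contains an equilibrium, by Brouwer's theorem. By (5),

$$\mu_i^3=\rho(u_i/x_i^*-1),\qquad y_i^*=\rho/(\rho+\mu_i^2).$$

For uniqueness we use the ratio argument of Krasnosel'skii (1964). Suppose two equilibria satisfy $\max_jx_j^*/x_j'=x_i^*/x_i'>1$. Then $z_i^*/x_i^*\le z_i'/x_i'$, so $\mu_i\ge\mu_i'$. But $x_i^*>x_i'$ gives $\mu_i<\mu_i'$, a contradiction.

Under (2), $\mu_i\le1-m/M\le\delta$. If $\mu_i<0$, then $x_i^*<z_i^*\le M$. Hence $|\mu_i|^3<\rho\delta=\min\{\rho,\rho^{3/2}\}$. ∎

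Next, we show that each agent eventually retains a fixed fraction of its anchor, even if its neighbors hold much stronger opinions. Let

$$b=\frac{2\delta}{(2-\delta)^2},\qquad Q=1+2b=\frac{4+\delta^2}{(2-\delta)^2}\in(1,5].$$

**Lemma 5.** *Let $u>0$ and assume (2). On $\mathcal A(\Omega)$, we have $y_i>0$ and $x_i\ge u_i/Q$ for all $i$.*

**Proof.** Drop the index $i$. At the minimum of $y$ over $\mathcal A(\Omega)$ we have $\dot y=0$, so $y>0$.

Let $a$ be the minimum of $x$ over $\mathcal A(\Omega)$, and take a solution in this set with $x(0)=a$. We may assume $a<u$. Since $a=(1-y(0))z(0)+y(0)u$, we have $z(0)\le a$. Put $y_0=\delta^2/(4+\delta^2)\le1/5$. If $y(0)\ge y_0$, then $z(0)\ge m\ge(1-\delta)u$ gives

$$a\ge u\big(1-\delta(1-y_0)\big)=u/Q.$$

Suppose instead that $y(0)<y_0$. Let $T>0$ be such that $y\le y_0$ on $[-T,0]$, and let $\|\cdot\|$ be the $L^2$ norm on this interval. We claim that $\|z-x\|^2\le\frac{15}4\|x\|^2$. Every agent satisfies $\dot x_j\ge-x_j$, so $\dot z\ge-z$.

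If $T\le1$, then $0<z(t)\le e\,z(0)\le e\,x(t)$, and the claim follows from $(e-1)^2<15/4$.

If $T\ge1$, we integrate $\frac d{dt}(xz)\ge\frac45z^2-2xz$ to obtain

$$\tfrac45\|z\|^2-2\langle x,z\rangle\le a^2\le\|x\|^2.$$

Thus $\|z-\frac54x\|^2\le\frac{45}{16}\|x\|^2$. The claim follows because $(1+\sqrt{45})^2/16<15/4$.

On $[-T,0]$ we have $\rho(1-y)/y\ge4$, and therefore

$$\ln\frac{y(0)}{y(-T)}\ge\beta\big(4\|x\|^2-\|z-x\|^2\big)\ge\frac{\beta a^2T}4.$$

So $y$ never reaches $y_0$ in backward time, and $y(-T)\to0$ as $T\to\infty$. This contradicts the positivity of its minimum. ∎

We now construct a storage function for each agent. Dropping the index again, define

$$\kappa=\frac{z^*}{x^*}=1-\mu,\qquad X=\frac{x-x^*}{x^*},\qquad Z=\frac{z-z^*}{x^*},\qquad N=X^2+\frac{Z^2}\kappa,$$

$$h=\frac{\rho(1-y)}y,\qquad H=h-\mu^2=\rho\Big(\frac1y-\frac1{y^*}\Big),\qquad\ell=\max\{1,|\mu|\}.$$

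Let $c=1/\ell$ if $\mu<0$ and $y>y^*$, and let $c=1/\kappa$ otherwise. Set

$$S=X^2+\frac{c}{\beta x^{*2}}\Big(\frac y{y^*}-1-\ln\frac y{y^*}\Big).$$

The bracket is Volterra's function from population dynamics (Goh, 1977). It vanishes to second order at $y^*$, so $S$ is $C^1$ for $y>0$.

**Lemma 6.** *Let $u>0$ and assume (2). There is $\theta>0$ such that, for each agent and at every point of $\Omega$ where its state satisfies $y>0$ and $x\ge\min\{u,x^*\}/Q$,*

$$\dot S\le Z^2/\kappa-X^2-\theta y\,(N+H^2).\tag{6}$$

**Proof.** Put $p=1+X$ and $D=\kappa X-Z$. Using $u/x^*=1+\mu^3/\rho$ and $(x-z)/x^*=\mu p+D$, we rewrite (4) as

$$\frac\rho y\dot X=-(\rho+h)X+hZ-\mu H,\qquad\frac{\dot y}{\beta x^{*2}y}=Hp^2-2\mu pD-D^2.$$

It follows that $\frac\rho y(\dot S+X^2-Z^2/\kappa)=F-\rho N$, where

$$F=-h(N-2XZ)-2\mu HX+cH(D^2+2\mu pD-Hp^2).$$

Substitute $N-2XZ=D^2/\kappa+\mu X^2$ and $HX=HpX-HX^2$, and complete the square in $Hp$. With $G=Hp-\mu(D-X/c)$, this gives

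$$F=h\Big[\Big(c-\frac1\kappa\Big)D^2+\mu X^2\Big]+\mu^2\Big[2XZ-\Big(2-\frac1c\Big)X^2\Big]-cG^2.\tag{7}$$

Since $p\ge m/M$, the quantity $H^2$ is at most a constant times $N+G^2$. It therefore suffices to prove $F-\rho N\le-\theta'(N+G^2)$ for some $\theta'>0$.

*Case 1: $\mu=-\nu\le0$.* By Proposition 4, $\nu^2\ell<\rho$. So it is enough to show that $F+cG^2\le\nu^2\ell N$.

If $y\le y^*$, then $c=1/\kappa$ and $h\ge\nu^2$. By (7),

$$F+cG^2\le\nu^2(2XZ-X^2)\le\nu^2\ell N,$$

where the last step uses $\ell(\ell+1)\ge1+\nu=\kappa$.

If $y>y^*$, then $\nu>0$, $c=1/\ell$ and $0\le h<\nu^2$. By (7), the expression $E=\ell N-(F+cG^2)/\nu^2$ is affine in $h$ for fixed $X,Z$. At $h=0$,

$$E=2X^2-2XZ+\ell Z^2/\kappa\ge0,$$

because $2\ell\ge\kappa$. At $h=\nu^2$,

$$E=\begin{cases}X^2+(1-\nu)D^2/\kappa&\text{if }\nu\le1,\\ \nu X^2+(1-1/\nu)(X-Z)^2&\text{if }\nu\ge1.\end{cases}$$

Hence $E\ge0$ throughout.

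*Case 2: $\mu>0$.* Here $u>x^*$, so $q:=1/p\le Q$. Also $c=1/\kappa$ and $H=q(G-\mu Z)$. Since $qX=1-q$, identity (7) becomes

$$F=\mu(1-q)XG+\mu^2(1+q)XZ-\mu^2X^2-G^2/\kappa.$$

As $\delta^2\le\rho$, it suffices by compactness to show that $\delta^2N-F$ is positive definite in $(X,Z,G)$ for each $q\in[0,Q]$. With $w=\mu/\delta\le1$, the Schur complement condition is

$$\frac\kappa4\big[w^2(1-q)^2+w^4(1+q)^2\big]<1+w^2.\tag{8}$$

The left side is convex in $q$, and (8) holds at $q=0$. At $q=Q$, the left side equals $\kappa w^2b^2+\kappa w^4(1+b)^2$. Since $b\le2\delta$, the first term is at most $4(1-\mu)\mu^2\le16/27$.

For the second term, $1+b\le1+\frac98\delta$ when $\delta\le2/3$. On $[2/3,1]$ we have $1+b\le3\delta$, since $b$ is convex in $\delta$ and the inequality holds at both endpoints. Maximizing two cubics over $\mu\in[0,1]$ gives

$$\kappa w^2(1+b)^2\le(1-\mu)\max\Big\{\big(1+\tfrac98\mu\big)^2,\,9\mu^2\Big\}\le\max\Big\{\frac{4913}{3888},\frac43\Big\}=\frac43.$$

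So at $q=Q$ the left side of (8) is at most $\frac{16}{27}+\frac43w^2\le\frac{25}{27}+w^2$. ∎

We now add up these inequalities, as in the theory of interconnected dissipative systems (Moylan and Hill, 1978).

**Theorem 7.** *Suppose the anchors are nonzero, have a common sign, and satisfy (2). Then, for every $W$, the unique equilibrium of (4) is globally asymptotically stable on $\Omega$ and has $y^*\ge\frac12\mathbf 1$. Every solution in $\Omega$ converges to it exponentially. This includes $x(0)=u$ with any $y(0)\in[0,1]^n$.*

**Proof.** By Lemma 5, we can choose $\underline y>0$ strictly below every leadership value on $\mathcal A(\Omega)$. The set

$$\mathcal D=\{(x,y)\in\Omega:\ y_i\ge\underline y,\ x_i\ge\min\{u_i,x_i^*\}/Q\ \ \forall i\}$$

contains $\mathcal A(\Omega)$ and a neighborhood of the equilibrium in $\Omega$.

Let $e_i=(x_i-x_i^*)^2/x_i^*$. By the Cauchy–Schwarz inequality,

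$$\frac{x_i^*Z_i^2}{\kappa_i}=\frac{\big(\sum_jW_{ij}(x_j-x_j^*)\big)^2}{\sum_jW_{ij}x_j^*}\le\sum_jW_{ij}e_j.$$

Put $\gamma=\min\{1/2,\theta\underline y\}$. On $\mathcal D$, inequality (6) gives

$$x_i^*\dot S_i\le-e_i+(1-\gamma)\sum_jW_{ij}e_j-\gamma x_i^*H_i^2.$$

Define $\pi^\top=\mathbf 1^\top(I-(1-\gamma)W)^{-1}\ge\mathbf 1^\top$ and $V=\sum_i\pi_ix_i^*S_i$. Then, on $\mathcal D$,

$$\dot V\le-\sum_i\big(e_i+\gamma\pi_ix_i^*H_i^2\big)\le-\lambda V$$

for some $\lambda>0$, because both $V$ and the sum are comparable on $\mathcal D$ to the squared distance from $(x^*,y^*)$.

At the maximum of $V$ over $\mathcal A(\Omega)$ we have $\dot V=0$, so this maximum is zero. Thus $\mathcal A(\Omega)=\{(x^*,y^*)\}$, and Lemma 1 gives global asymptotic stability. Every solution eventually stays in $\mathcal D$, where $V$ decays exponentially. ∎

**Remark 8.** The conclusion attached to (1) requires $\varepsilon\le M$. For a common sign, (1) then implies $\rho>9(1-m/M)^2$, so Theorem 7 covers every such case. The gain is unbounded as $\varepsilon/M\to0$. For $M=1$ and $\varepsilon=m=0.1$, condition (1) requires $\rho>5103$, whereas (2) requires $\rho\ge0.81$.

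### 4.2 Opinions of arbitrary signs

We now show that the example of Section 3 is the worst case. Let $\sigma_i$ be the sign of $u_i$, and define

$$\Omega_\xi=\{(x,y)\in\Omega:\ \sigma_ix_i\ge\xi,\ y_i\ge\eta(\xi)\ \ \forall i\}.$$

**Theorem 9.** *Suppose $m>0$ and $\rho\ge\rho^*$. For every $W$, the following hold.*

*(i) Exactly one equilibrium satisfies $\sigma_ix_i^*\ge\xi_+$ for all $i$. It has $y^*\ge\eta(\xi_+)\mathbf 1$, and it is globally asymptotically stable on $\Omega_\xi$ for every $\xi\in(\xi_-,\xi_+]\cup\{\xi_0\}$.*

*(ii) If $x(0)=u$ and $y(0)>\eta(\xi_-)\mathbf 1$, then no opinion changes sign and the solution converges to this equilibrium.*

**Proof.** Dividing all opinions by $M$ does not change $\rho$, so assume $M=1$. Put $R_0=1+1/\xi_0=3(1+m)/(2m)\ge3$. Then

$$\rho\ge\rho^*=R_0^2(2R_0-3)\ge27.$$

Fix $\xi$ as in (i). On the face $\sigma_ix_i=\xi$ of $\Omega_\xi$, we have $\sigma_i\dot x_i\ge-\xi-(1-y_i)+y_im\ge0$. On the face $y_i=\eta(\xi)$, we have $\dot y_i\ge0$, because $f(\xi)\le\rho$ gives

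$$\rho\,\frac{1-\eta(\xi)}{\eta(\xi)}\ge\Big(1+\frac1\xi\Big)^2\ge\Big(1-\frac{z_i}{x_i}\Big)^2.\tag{9}$$

Thus $\Omega_\xi$ is positively invariant. We show that $\mathcal A=\mathcal A(\Omega_\xi)$ is a point by comparing extreme values, in the spirit of the small-gain arguments of Angeli and Sontag (2003).

*Step 1: bounds for one agent.* Let $x_i^-$ and $x_i^+$ be the minimum and maximum of $x_i$ over $\mathcal A$. Put

$$z_i^\pm=\sum_jW_{ij}x_j^\pm,\qquad\omega_i=x_i^+-x_i^-,\qquad\bar\omega=\max_i\omega_i,$$

so that $z_i^+-z_i^-\le\bar\omega$. Consider any agent, drop its index, and assume $u>0$ by symmetry. Let $r$ and $R$ be the minimum and maximum of $|1-z/x|$ over $[x^-,x^+]\times[z^-,z^+]$.

At the extremes of $y$ we have $\dot y=0$, so $r^2\le\rho(1-y)/y\le R^2$ on $\mathcal A$. At the extremes of $x$ we have $\dot x=0$, so there are $h_1,h_2\in[r^2,R^2]$ with

$$\rho(u-x^-)\le h_1(x^--z^-),\qquad\rho(u-x^+)\ge h_2(x^+-z^+).\tag{10}$$

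The first inequality gives $\rho(x^-)^2(m-x^-)\le(x^-+1)^3$, so $x^-\notin(\xi_-,\xi_+)$. Since $x^-\ge\xi$, we obtain $x^-\ge\xi_+\ge\xi_0$ and $R\le R_0$.

Let $K=\operatorname{dist}(0,[z^-,z^+])/x^+$. The range of $z/x$ over the rectangle has length $(z^+-z^-+K\omega)/x^-$. Subtracting the inequalities in (10) gives

$$\rho\omega\le(h_1-h_2)(x^--z^-)+h_2(\bar\omega-\omega).$$

Since $|h_1-h_2|\le2R(R-r)$ and $|x^--z^-|\le Rx^-$, we conclude that

$$R-r\le\frac{\bar\omega+K\omega}{x^-},\qquad\rho\omega\le R^2\big(3\bar\omega+(2K-1)\omega\big).\tag{11}$$

*Step 2: an agent of largest oscillation.* Suppose $\bar\omega>0$, and take an agent with $\omega=\bar\omega$. By (11), $\rho\le2R^2(1+K)$.

If $z^-\le0\le z^+$, this gives $\rho\le2R_0^2$. If $z^->0$, then $R\le R_0-2$ and $K\le R_0-1$, which gives $\rho\le2R_0(R_0-2)^2$. Both contradict $\rho\ge\rho^*$.

Hence $z^+<0$, so $R=1-z^-/x^-$ and $r=1-z^+/x^+$. Now (10) yields $x^+<u$ and

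$$-1\le z^-\le\psi(x^-),\qquad\psi(x^+)\le z^+,\qquad\text{where }\psi(s)=s-\big(\rho s^2(u-s)\big)^{1/3}.$$

On $(0,u)$ we have $s^4(u-s)^5\le4^45^5u^9/9^9<(2/15)^3u^9$. Therefore

$$\psi''(s)=\tfrac29\rho^{1/3}u^2s^{-4/3}(u-s)^{-5/3}\ge5.$$

Moreover, $\psi(\xi_0)\le-1$. Equality requires $u=m$ and $\rho=\rho^*$, in which case $\xi_0$ minimizes $\psi$. Since $x^-\ge\xi_0$ and $\psi(x^-)\ge-1$, convexity gives $\psi'(x^-)\ge0$.

Strong convexity also gives $-1\ge\psi(\xi_0)\ge\psi(s)-\psi'(s)^2/10$. So the derivative of $\sqrt{1+\psi}$ is at least $\sqrt{10}/2>3/2$ on $(x^-,x^+]$, and

$$\sqrt{1+z^+}-\sqrt{1+z^-}>\tfrac32\bar\omega.$$

By the triangle inequality for the Euclidean norm weighted by the agent's row of $W$, some agent $j$ satisfies

$$\sqrt{1+x_j^+}-\sqrt{1+x_j^-}>\tfrac32\bar\omega.$$

This agent has a negative anchor, since otherwise the left side is at most $\bar\omega/2$.

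*Step 3: no such agent exists.* Reverse all signs and apply the notation of Step 1 to agent $j$. With $A=\sqrt{1-x^-}$ and $B=\sqrt{1-x^+}$, we have $A-B>\frac32\bar\omega$. Since $\omega=A^2-B^2\le\bar\omega$, it follows that $0<A+B<2/3$. Hence

$$B\le\tfrac13,\qquad x^-\ge\tfrac59,\qquad x^+\ge\tfrac89,\qquad K\le\tfrac98.$$

The second inequality in (11) gives $\frac32\rho\bar\omega(A+B)\le\frac{17}4R^2\bar\omega$, that is,

$$R^2\ge\tfrac6{17}\rho(A+B).\tag{12}$$

The first gives $R-r\le\frac{51}{20}(A-B)\le\frac12\sqrt\rho\,(A-B)$.

We also have $r^3\le\frac98\rho B^2$. Indeed, if $z^+\le x^+$, then (10) gives $r^3x^+\le h_2(x^+-z^+)\le\rho B^2$. Otherwise $r\le(1-x^+)/x^+\le\frac98B^2<1$. Consequently $r^6\le\frac{27}{64}\rho^2B^3\le(\rho B/4)^3$, so $r\le\frac12\sqrt{\rho B}$. By Cauchy–Schwarz,

$$R^2\le\frac\rho4\big(\sqrt B+A-B\big)^2\le\frac\rho4(A+B)\Big(\frac12+A-B\Big)\le\frac7{24}\rho(A+B).$$

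This contradicts (12), because $7/24<6/17$.

*Step 4: conclusion.* We have shown that $\bar\omega=0$. Then $r=R$ for each agent, so $y$ is also constant on $\mathcal A$, and Lemma 1 applies. By Step 1, the resulting equilibrium has $\sigma_ix_i^*\ge\xi_+$ for all $i$. By (5) and (9), every equilibrium with this property lies in $\Omega_{\xi_+}\subseteq\Omega_\xi$, so it is unique. This proves (i). Every initial state in (ii) lies in one of the sets $\Omega_\xi$ of (i), which proves (ii). ∎

**Remark 10.** Given $m$ and $M$, Proposition 2 shows that neither $\rho^*$ nor $\eta(\xi_-)$ can be lowered in a statement valid for all networks and time scales. The same example attains the bound $\xi_+$.

For mixed signs, $\bar x-\underline x\ge M+m$. Hence (1) with $\varepsilon\le m$ implies $\rho>\frac89(m/\varepsilon)^3\rho^*$, and it implies (3) whenever $\varepsilon\le0.96\,m$. If $\underline x=-\bar x$, it implies $\rho>\frac43\rho^*$ for every $\varepsilon\le m$.

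## 5. The Role of the Time Scale

Replacing $\dot y_i$ by $\tau\dot y_i$ divides both $\alpha$ and $\beta$ by $\tau$. Theorems 7 and 9 therefore hold for every $\tau>0$. Outside their hypotheses, the speed of leadership matters.

### 5.1 Fast leadership

Sufficiently fast leadership removes the restriction on $y(0)$.

**Corollary 11.** *If $m>0$ and $\alpha\ge\rho^*\beta+48M^2/m^4$, then the conclusion of Theorem 9(ii) holds for $x(0)=u$ and every $y(0)\in[0,1]^n$.*

**Proof.** Since $|\dot x_i|\le2M$, we have $\sigma_ix_i\ge\xi_0$ up to time $t_1=(m-\xi_0)/(2M)$. Put $\eta_0=\eta(\xi_0)$, so that $\eta_0(1+M/\xi_0)^2=\rho^*(1-\eta_0)$. On $[0,t_1]$, whenever $y_i\le\eta_0$,

$$\dot y_i\ge\xi_0^2(1-\eta_0)(\alpha-\rho^*\beta).$$

As $\xi_0\in[m/2,2m/3]$, we have $\xi_0^2(m-\xi_0)\ge m^3/8$. The displayed rate multiplied by $t_1$ is therefore at least $3M(1-\eta_0)/m=\eta_0$. So the state lies in $\Omega_{\xi_0}$ at time $t_1$, and Theorem 9(i) applies. ∎

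### 5.2 Comparable speeds

When leadership and opinions move at similar speeds, an agent can amplify the oscillations it observes. This shows that (2) has the right order.

**Proposition 12.** *Let $0<m<M$ and $0<\rho\le(1-m/M)^2/3000$. Consider the directed ring $z_i=x_{i-1}$, with anchors alternating between $m$ and $M$. There is $\beta>0$ such that, with $\alpha=\rho\beta$ and for all large even $n$, the unique equilibrium is linearly unstable.*

**Proof.** By uniqueness, the equilibrium repeats that of the ring with $n=2$. Write $x_1,x_2,y_1,y_2$ for its entries, where $u_1=m$ and $u_2=M$. Put $d=x_2-x_1$ and $s=1-m/M$. By (5),

$$d^3=\rho x_1^2(x_1-m)=\rho x_2^2(M-x_2),$$

and $d>0$ because $m<M$.

We first bound $a_j=1-y_ju_j/x_j$. Since $x_1-m\le sx_1$, we have $d\le sx_1/14$. Hence

$$M-x_2\le x_1-m\le(15/14)^2(M-x_2).$$

Together with $sM=(M-x_2)+d+(x_1-m)$, this gives $x_2\ge M/2$ and $M-x_2\ge\frac25sM$. As $y_2\le d/(M-x_2)$,

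$$\Big(\frac{y_2M}{x_2}\Big)^3\le\frac{\rho M^3}{x_2(M-x_2)^2}\le\frac1{240}<\frac1{6^3}.$$

Also $y_1\le y_2$ by (5). Thus $y_j\le1/6$ and $a_j\in[5/6,1]$. Choose $\beta=1/(2d^2)$, so that $k_j:=\beta d^2/(1-y_j)\in[1/2,3/5]$.

For perturbations $(\tilde x,\tilde y)$, use the coordinates $v_i=\tilde x_i/x_i$ and $g_i=(u_i-x_{i-1})\tilde y_i/x_i$. The linearization of (4) is

$$\dot v_i=-v_i+a_iv_{i-1}+g_i,\qquad\dot g_i=-k_ig_i+2k_ia_i(v_{i-1}-v_i).$$

The transfer function from $v_{i-1}$ to $v_i$ is

$$\Gamma_i(\lambda)=\frac{a_i(\lambda+3k_i)}{\lambda^2+(1+k_i)\lambda+k_i(1+2a_i)}.$$

At $\lambda=\mathrm i\sqrt{2/3}$, the squared modulus of the denominator minus that of the numerator is, omitting the index,

$$\tfrac49+\tfrac23(1+k^2-4ka-a^2)+k^2(1-a)(1+5a).$$

This decreases in $a$ on $[5/6,1]$. At $a=5/6$ it equals $\frac5{108}(14-48k+33k^2)$, which is negative on $[1/2,1]$. So $\Gamma=\Gamma_1\Gamma_2$ has modulus greater than one at this point.

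The function $\Gamma$ has no poles in the closed right half-plane and vanishes at infinity. It therefore has modulus one somewhere in the open right half-plane. By the open mapping theorem, the image of that half-plane contains an arc of the unit circle. For all large even $n$, there is thus $\lambda$ with $\operatorname{Re}\lambda>0$ and $\Gamma(\lambda)^{n/2}=1$. The recursion $v_i=\Gamma_i(\lambda)v_{i-1}$ then closes around the ring, so $\lambda$ is an eigenvalue. ∎

**Remark 13.** For common-sign anchors, the threshold for global stability on $\Omega$, uniformly over networks and time scales, lies between $(1-m/M)^2/3000$ and $(1-m/M)^2$. The lower bound concerns stability with fixed anchors. We do not prove that a solution starting exactly at $x(0)=u$ fails to converge on the ring.

## 6. Conclusion

For nonzero initial opinions of a common sign, the opinion-leadership model converges on every network as soon as $\alpha\ge\beta$, and condition (2) gives the correct order for its stability threshold. For arbitrary signs, we determined the exact worst-case thresholds on $\alpha/\beta$ and on the initial leadership for convergence with preserved signs.

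The best constant in (2) remains open. So does convergence in general when opinions change sign, and whether undirected networks need any condition at all.

## References

Alutto, M., Zino, L., Johansson, K.H., and Fontan, A. (2026a). On a co-evolving opinion-leadership model in social networks. arXiv:2603.24381.

Alutto, M., Zino, L., Johansson, K.H., and Fontan, A. (2026b). On leadership emergence in opinion dynamics on social networks. arXiv:2606.05825.

Angeli, D. and Sontag, E.D. (2003). Monotone control systems. *IEEE Trans. Autom. Control*, 48, 1684–1698.

Friedkin, N.E. and Johnsen, E.C. (1990). Social influence and opinions. *J. Math. Sociol.*, 15, 193–206.

Goh, B.S. (1977). Global stability in many-species systems. *Am. Nat.*, 111, 135–143.

Hale, J.K. (1988). *Asymptotic Behavior of Dissipative Systems*. American Mathematical Society.

Krasnosel'skii, M.A. (1964). *Positive Solutions of Operator Equations*. Noordhoff.

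Moylan, P.J. and Hill, D.J. (1978). Stability criteria for large-scale systems. *IEEE Trans. Autom. Control*, 23, 143–149.

Reynolds, D.N. and Tudisco, F. (2023). Unique Nash equilibrium of a nonlinear model of opinion dynamics on networks with friction-inspired stubbornness. arXiv:2304.07556.

Taylor, M. (1968). Towards a mathematical theory of influence and attitude change. *Hum. Relat.*, 21, 121–139.
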